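\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{invariant}{Invariant}
\newtheorem{datastructure}{Data Structure}

\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\z}{{\bar z}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\CPre}{\mathit{CPre}}
\newcommand{\LPre}{\mathit{LPre}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Solve}{\mathit{Solve}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Fix}{\mathit{Fix}}
\newcommand{\Decode}{\mathit{Decode}}

\title{Solving Parity Games in Constant Symbolic Space\\
with Quasipolynomially Many Symbolic Operations}
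\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-based symbolic algorithm accesses a parity game only through Boolean
operations and predecessor operations on sets of vertices. Its symbolic space
is the number of sets it stores besides the read-only input. For games with
$n$ vertices and $d=O(n)$ priorities, two kinds of results on small symbolic
space are known: (a)~fixpoint iteration uses $O(1)$ sets and $O(n^d)$
operations; and (b)~quasi-polynomially many operations suffice with
$O(d\log n)$ sets (Chatterjee, Dvo\v{r}\'ak, Henzinger and Svozil), and even
with $O(\log d)$ sets (Jurdzi\'nski, Morvan and Thejaswini). We show that the
number of sets need not depend on the game at all. (1)~We give a deterministic
algorithm that uses $O(1)$ sets and $n^{O(\log n)}$ symbolic operations. It
begins with an exponential-time non-symbolic search that depends only on $n$
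and $d$. (2)~A zero-error randomized version avoids the search. It takes
$n^{O(\log n)}$ expected steps in total and uses $O(1)$ sets and
$O(d+\log n)$ further bits. On an explicitly given game it needs $O(n)$ bits
of working memory. The main tool is an encoding that stores the sets of an
entire recursion stack in four sets.
\end{abstract}

\section{Introduction}

This paper determines, up to a constant factor, how many sets a symbolic
algorithm must store to solve parity games with quasi-polynomially many
operations.

\smallskip\noindent\emph{Parity games.}
Two players move a token along the edges of a graph whose vertices carry
priorities. The parity of the highest priority seen infinitely often decides
the winner. Computing the winning sets is equivalent to model checking the
modal $\mu$-calculus~\cite{EJ91}, and it is the last step of the standard
approach to reactive synthesis.

\smallskip\noindent\emph{Set-based symbolic algorithms.}
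The graphs that arise in verification are usually too large to list. A
symbolic algorithm works with whole sets of vertices, represented for example
as binary decision diagrams. It can combine sets, compare them, and compute
their predecessors. Two resources are measured: the number of these
\emph{symbolic operations}, and the \emph{symbolic space}, which is the number
of sets stored at one time. The second resource is what keeps an algorithm
symbolic, since $O(n)$ sets can hold an explicit copy of a graph with $n$
vertices~\cite{CDHL18}.

\smallskip\noindent\emph{Previous results.}
Consider games with $n$ vertices and $d$ priorities.
\begin{itemize}
\item \emph{Exponentially many operations.} Evaluating the nested fixpoint
that defines the winning set takes $O(n^d)$ operations and $O(d)$
sets~\cite{EL86}. Each fixpoint variable matters only on the vertices of its
own priority, so all variables fit into one set~\cite{BFL14,vDR19}. The
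algorithms of~\cite{BCJLM97,CDHL17} reduce the exponent but store at least
linearly many sets.
\item \emph{Quasi-polynomially many operations.} After the explicit algorithm
of Calude et al.~\cite{CJKLS17}, Chatterjee, Dvo\v{r}\'ak, Henzinger and
Svozil~\cite{CDHS18} obtained $n^{O(\log d)}$ symbolic operations with
$O(d\log n)$ sets. Jurdzi\'nski, Morvan and Thejaswini~\cite{JMT20} reduced
the space to $O(\log d)$ sets by using a recursive algorithm in the style of
Parys~\cite{Parys19}.
\end{itemize}

\smallskip\noindent\emph{Open question.}
The stack of a recursive algorithm holds a chain of $\Theta(d)$ nested sets.
Writing down the position of every vertex in this chain takes
$\Theta(\log d)$ sets. Fixpoint iteration does without the chain, but needs
exponentially many operations. \emph{Can one algorithm achieve both constant
symbolic space and quasi-polynomially many symbolic operations?}

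\begin{table}[t]
\centering
\caption{Set-based symbolic algorithms for parity games.}\label{tab:results}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
reference & symbolic operations & symbolic space\\
\midrule
\cite{EL86,BFL14,vDR19} & $O(n^d)$ & $O(1)$\\
\cite{CDHL17} & $n^{d/3+O(1)}$ & $O(n)$\\
\cite{CDHS18} & $n^{O(\log d)}$ & $O(d\log n)$\\
\cite{JMT20} & $n^{O(\log d)}$ & $O(\log d)$\\
Theorem~\ref{thm:main} & $n^{O(\log n)}$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\smallskip\noindent\emph{Our contributions.}
The answer is yes (see Table~\ref{tab:results}). We use the model
of~\cite{CDHS18}, which has no operation that picks a vertex or counts a set.
The algorithm is given $n$ and $d$, we assume $d=O(n)$, and the read-only
sets that describe the input are not counted.
\begin{itemize}
\item First, we show that a chain of $O(d)$ nested sets can be stored in four
sets and $O(d)$ bits, and recovered exactly, provided that it satisfies a
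condition that we call \emph{stability} (Theorem~\ref{thm:store}).
\item Second, we modify Parys's algorithm so that its stack is always a stable
chain. This solves parity games with $O(1)$ sets and $n^{O(\log n)}$ symbolic
operations (Theorem~\ref{thm:main}). The deterministic version needs an
exponential-time non-symbolic search that depends only on $n$ and $d$. The
zero-error randomized version takes $n^{O(\log n)}$ expected steps in total
and uses $O(d+\log n)$ non-symbolic bits.
\item Third, winning strategies can be produced with the same symbolic
resources (Corollary~\ref{cor:strategy}). Explicit games can be solved with
zero error in expected time $n^{O(\log n)}$ and $O(n)$ bits of working memory
(Corollary~\ref{cor:bits}).
\end{itemize}
Our operation count matches the bound $n^{O(\log d)}$ of~\cite{CDHS18,JMT20}
when $d=n^{\Omega(1)}$ and is larger otherwise. For $d=O(\log n)$ it does not
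improve on fixpoint iteration.

\smallskip\noindent\emph{Technical idea.}
For each vertex we keep only a two-bit hash of its position in the chain, and
the hash function depends on the priority of the vertex. Two positions then
collide on about a quarter of the priorities. To resolve a collision at a
vertex, we let a player try to force the token to a vertex where there is no
collision. Determinacy and an inequality for cross-intersecting families show
that every vertex has a player who succeeds for almost every choice of the
hash functions, in a game with only $O(\log n)$ priorities. One more bit per
vertex names this player. Games with so few priorities can be solved by
fixpoint iteration.

\smallskip\noindent\emph{Other related works.}
The recursion in Section~\ref{sec:rec} and its halving argument are due to
Parys~\cite{Parys19}; see also~\cite{LPSW22}. Removing easy dominions before
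recursing goes back to~\cite{JPZ08,Schewe07}, and tangle
learning~\cite{vD18} also uses attractors that absorb whole regions. Our
operator differs in measuring a region by the number of its priorities.
Explicit quasi-polynomial algorithms with quasi-linear space appear
in~\cite{JL17,FJSSW17}. Polynomial-time explicit algorithms have recently
been reported; see~\cite{Comin26} and its references. Jha and
Chalasani~\cite{JC26} evaluate nested fixpoints with polynomially many
queries, in a model that does not charge for memory. Neither of these recent
results gives constant symbolic space.

\section{Preliminaries}

\subsection{Basic Definitions}

\noindent\emph{Parity games.}
A parity game consists of a directed graph $(V,E)$ in which every vertex has
a successor, a partition $V=V_\Ev\cup V_\Od$, and a priority function
$\alpha:V\to C=\{0,\dots,d-1\}$. The owner of the current vertex chooses the
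next edge. Player $\Ev$ wins a play if the highest priority occurring
infinitely often is even, and player $\Od$ wins otherwise. We say that even
priorities \emph{belong} to $\Ev$ and odd priorities to $\Od$. The opponent of
player $z$ is $\z$. We write $V_c=\alpha^{-1}(c)$ and
$V_T=\bigcup_{c\in T}V_c$ for $T\subseteq C$.

Parity games are determined with memoryless
strategies~\cite{EJ91,Zielonka98}: the winning sets $W_\Ev$ and $W_\Od$
partition $V$, and player $z$ has one memoryless strategy that wins from all
of $W_z$. Throughout, $n\ge2$ is a given upper bound on $|V|$. We assume
$d=O(n)$, which can be arranged by renumbering the priorities.

\smallskip\noindent\emph{Games with a target.}
For $X,Y\subseteq V$, let $\Win_z(X,Y)$ be the set of vertices from which $z$
can ensure that the play either stays in $Y$ until it reaches $X$, or stays in
$Y$ forever and is won by $z$. Equivalently, it is the winning set of $z$
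after the vertices of $X$ are turned into sinks won by $z$, and the vertices
outside $X\cup Y$ into sinks won by $\z$.

\begin{lemma}\label{lem:win}
The following hold.
\begin{enumerate}
\item $X\subseteq\Win_z(X,Y)=\Win_z(X,Y\setminus X)\subseteq X\cup Y$, and
$\Win_z$ is monotone in both arguments.
\item $\Win_z(X,Y)\cup\Win_\z(V\setminus(X\cup Y),Y)=V$.
\item Let $A=\Win_z(X,Y)$ and $A'=\Win_\z(X',Y')$. If $A\cap X'=\emptyset$
and $A'\cap X=\emptyset$, then $A\cap A'=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is immediate, and part (2) is determinacy. For (3), suppose that
$v\in A\cap A'$, and let both players follow their winning strategies from
$v$. If the play visits $X\cup X'$, then the first vertex at which it does so
lies in both $A$ and $A'$, contrary to the hypothesis. Otherwise both players
win the play by parity, which is impossible.
\end{proof}

\subsection{Symbolic Model of Computation}

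We use the model of~\cite{CDHS18}. An algorithm is a RAM program with
additional variables that hold subsets of $V$. It has read-only access to
$V$, $V_\Ev$, $V_\Od$ and the sets $V_c$. Its symbolic operations are $\cup$,
$\cap$ and $\setminus$, the tests $\subseteq$ and $=$, and the one-step
operation $\Pre(X)$, which returns the vertices with a successor in $X$. The
controllable predecessor
\[
\CPre_z(X)=\bigl(V_z\cap\Pre(X)\bigr)\cup
\bigl(V_\z\setminus\Pre(V\setminus X)\bigr)
\]
takes $O(1)$ operations. Our bounds count operations of all these kinds. The
symbolic space is the largest number of set variables in use at one time.

\subsection{Fixpoint Iteration}

Games with few priorities can be solved in constant symbolic space. We recall
the known procedure~\cite{BFL14,vDR19}.

\begin{lemma}\label{lem:fix}
Given $X,Y\subseteq V$ and $T\subseteq C$, the set $\Win_z(X,Y\cap V_T)$ can
be computed with $O((n+1)^{|T|})$ symbolic operations and $O(1)$ sets.
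\end{lemma}
\begin{proof}
Let $T=\{c_1<\dots<c_r\}$ and $Y_i=(Y\cap V_{c_i})\setminus X$. By the
fixpoint characterization of winning sets~\cite{EJ91,BFL14}, the required set
is $X\cup Z_1\cup\dots\cup Z_r$, where the $Z_i$ solve the nested system
\[
Z_i=Y_i\cap\CPre_z(X\cup Z_1\cup\dots\cup Z_r),\qquad 1\le i\le r.
\]
Here $Z_r$ is outermost, and $Z_i$ is a greatest fixpoint if $c_i$ belongs to
$z$ and a least fixpoint otherwise. The $Y_i$ are disjoint, so we store only
$Z=X\cup Z_1\cup\dots\cup Z_r$ and recompute $Y_i$ when it is needed.

Start with $Z=X$ and call $\Fix(r)$. The call $\Fix(0)$ does nothing. The call
$\Fix(i)$ sets $Z\cap Y_i$ to $Y_i$ if $c_i$ belongs to $z$, and to
$\emptyset$ otherwise. It then repeatedly calls $\Fix(i-1)$ and replaces
$Z\cap Y_i$ by $\CPre_z(Z)\cap Y_i$, until a replacement changes nothing. This
is the usual iteration of nested fixpoints, and each loop has at most $n+1$
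rounds.
\end{proof}

\section{Storing a Stable Chain in Four Sets}\label{sec:store}

In this section we define stable chains and their encoding. We then prove that
decoding is exact and that an encoding is easy to find.

\subsection{Stable Sets}

Fix
\[
t=\lceil\log_3(2nd)\rceil .
\]
Let $F\subseteq V$ be a set of \emph{free} vertices. The \emph{local
predecessor} of $X$ for player $z$ is
\[
\LPre^F_z(X)=\bigcup_{T\subseteq C,\ |T|\le t}\Win_z(X,F\cap V_T).
\]
It is monotone in $X$ and $F$, and
$X\subseteq\LPre^F_z(X)\subseteq X\cup F$. There are at most $(d+1)^t$ choices
of $T$. By Lemma~\ref{lem:fix}, one evaluation of $\LPre$ therefore takes
$n^{O(\log n)}$ symbolic operations and $O(1)$ sets.

\begin{definition}
A set $X$ is \emph{$z$-closed} with respect to $F$ if $\LPre^F_z(X)=X$. It is
\emph{$z$-stable} with respect to $F$ if it is $z$-closed and $V\setminus X$
is $\z$-closed.
\end{definition}

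Thus $X$ is $z$-stable exactly when $V\setminus X$ is $\z$-stable. Closed sets
stay closed, and stable sets stay stable, when $F$ shrinks.

\begin{definition}
Let $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_m\subseteq X_{m+1}=V$
with $m\le2d$. The sets $L_k=X_k\setminus X_{k-1}$ for $1\le k\le m+1$ are the
\emph{layers}; they may be empty. Together with a set $F\subseteq V$ and a map
$g:C\to\{1,\dots,m+1\}$, the sets $X_k$ form a \emph{stable chain} if
\begin{enumerate}
\item $X_1,\dots,X_m$ are $\Ev$-stable with respect to $F$, and
\item every vertex $v\notin F$ lies in the layer $L_{g(\alpha(v))}$.
\end{enumerate}
\end{definition}

For the rest of this section we fix a stable chain and omit the superscript
$F$.

\subsection{The Encoding}

\noindent\emph{Hash functions.}
Let $s=\lceil\log_2(2d+2)\rceil$. A \emph{seed} is a sequence
$r_0,\dots,r_{d+s-2}$ of two-bit strings. For a layer index $k$ with binary
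digits $k_0,\dots,k_{s-1}$ and a priority $c$, define
\[
h(k,c)=\bigoplus_{i:\,k_i=1}r_{c+i}.
\]
For $j\ne k$, let $S_{kj}=\{c\in C\mid h(k,c)=h(j,c)\}$ be the set of
priorities on which the two layers collide. Let $\mu$ be the distribution on
subsets of $C$ that includes each priority independently with probability
$1/4$.

For a uniformly random seed, $S_{kj}$ has distribution $\mu$. To see this, let
$I\neq\emptyset$ be the set of digits in which $k$ and $j$ differ. Then
$h(k,c)\oplus h(j,c)=\bigoplus_{i\in I}r_{c+i}$. The term $r_{c+\max I}$
occurs in this sum for no smaller value of $c$, so the sums are independent
and uniform.

\smallskip\noindent\emph{Candidates.}
The \emph{symbol} of a free vertex $v\in L_k$ is $h(k,\alpha(v))$. The set of
\emph{candidates} for layer $j$ is
\[
M_j=\{v\in F\mid \text{the symbol of $v$ is } h(j,\alpha(v))\}
\cup\{v\notin F\mid g(\alpha(v))=j\}.
\]
By construction,
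\begin{equation}\label{eq:cand}
L_k\subseteq M_k
\qquad\text{and}\qquad
L_k\cap M_j=L_k\cap F\cap V_{S_{kj}}\quad\text{for } j\ne k.
\end{equation}

\smallskip\noindent\emph{Key Idea.}
A vertex of $L_k\cap M_j$ may be mistaken for a member of $L_j$. If $j>k$,
player $\Ev$ can rule this out by winning a local game whose target is the
rest of $X_k$. By stability, no vertex of $L_j$ allows such a win. If $j<k$,
player $\Od$ can do the same from the other side. We record for each vertex
a player who succeeds against all the layers that concern that player. Both
success and failure of this player then tell us something about the layer of
the vertex.

\begin{datastructure}\label{ds}
The \emph{encoding} of the chain consists of the seed, the number $m$, and
four sets: the set $F$, two sets that hold the two bits of the symbols, and
\begin{equation}\label{eq:B}
B=\bigcup_{k=1}^{m+1}\bigl\{v\in L_k \bigm|
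v\in\LPre_\Ev\bigl(X_k\setminus(L_k\cap M_j)\bigr)
\text{ for all } j>k\bigr\}.
\end{equation}
The seed is \emph{good} for the chain if
\begin{equation}\label{eq:good}
L_k\setminus B\subseteq
\LPre_\Od\bigl((V\setminus X_{k-1})\setminus(L_k\cap M_i)\bigr)
\qquad\text{for all } 1\le i<k\le m+1.
\end{equation}
\end{datastructure}

The map $g$ is not stored; in our application it is given by a formula. Each
set $M_j$ can be computed from the encoding and $g$ with $O(d)$ basic set
operations, one priority at a time.

\smallskip\noindent\emph{Algorithm Description.}
Algorithm~\ref{alg:decode} recovers $X_1,X_2,\dots$ in turn and keeps only the
latest of them. To pass from $X_{i-1}$ to $X_i$, it collects the layers
$L_{m+1},L_m,\dots,L_{i+1}$, in this order, in a set $R$ of rejected vertices.

\begin{algorithm}[t]
\caption{$\Decode(k)$}\label{alg:decode}
$X\gets\emptyset$\;
\For{$i=1,\dots,k$}{
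  $R\gets\emptyset$\;
  \For{$j=m+1,m,\dots,i+1$}{
    $A_\Ev\gets X\cup\bigl(M_i\setminus(M_j\cup R)\bigr)$\;
    $A_\Od\gets R\cup\bigl(M_j\setminus(M_i\cup X)\bigr)$\;
    $R\gets\LPre_\Od(A_\Od)\cup\bigl(B\setminus\LPre_\Ev(A_\Ev)\bigr)$\;
  }
  $X\gets V\setminus R$\;
}
\Return{$X$}\;
\end{algorithm}

\subsubsection{Correctness}

\begin{proposition}[Correctness]\label{prop:decode}
If the seed is good, then $\Decode(k)$ returns $X_k$ for $1\le k\le m$.
\end{proposition}
\begin{proof}
Suppose that $X=X_{i-1}$ at the start of round $i$. We show that before the
inner iteration with index $j$,
\begin{equation}\label{eq:inv}
V\setminus X_j\subseteq R\subseteq V\setminus X_i,
\end{equation}
and that after it the same holds with $j-1$ in place of $j$. The last inner
iteration then gives $R=V\setminus X_i$, as required. For $j=m+1$,
\eqref{eq:inv} holds because $R=\emptyset$.

Assume \eqref{eq:inv}. A vertex outside $M_j\cup R$ lies in $X_j$ but not in
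$L_j$, so $A_\Ev\subseteq X_{j-1}$. A vertex outside $M_i\cup X$ lies neither
in $L_i$ nor in $X_{i-1}$, so $A_\Od\subseteq V\setminus X_i$. Since $X_{j-1}$
and $X_i$ are $\Ev$-stable, we get
\begin{equation}\label{eq:sound}
\LPre_\Ev(A_\Ev)\subseteq X_{j-1},
\qquad
\LPre_\Od(A_\Od)\subseteq V\setminus X_i.
\end{equation}
Next, $L_i\subseteq M_i\setminus R$, and so
$X_i\setminus(L_i\cap M_j)\subseteq A_\Ev$. Likewise,
$L_j\subseteq M_j\setminus X$ and $V\setminus X_j\subseteq R$, and so
$(V\setminus X_{j-1})\setminus(L_j\cap M_i)\subseteq A_\Od$. By \eqref{eq:B},
\eqref{eq:good} and monotonicity,
\begin{equation}\label{eq:complete}
L_i\cap B\subseteq\LPre_\Ev(A_\Ev),
\qquad
L_j\setminus B\subseteq\LPre_\Od(A_\Od).
\end{equation}

Let $R'=\LPre_\Od(A_\Od)\cup(B\setminus\LPre_\Ev(A_\Ev))$ be the new value of
$R$. Its first term avoids $X_i$ by \eqref{eq:sound}. Its second term avoids
$X_{i-1}$ because $X_{i-1}\subseteq A_\Ev$, and avoids $L_i$ by
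\eqref{eq:complete}. Hence $R'\subseteq V\setminus X_i$.

The first term contains $V\setminus X_j$, because this set is contained in
$A_\Od$, and it contains $L_j\setminus B$ by \eqref{eq:complete}. The second
term contains $L_j\cap B$ by \eqref{eq:sound}. Hence
$V\setminus X_{j-1}\subseteq R'$.
\end{proof}

\subsubsection{Finding a Good Seed}

\begin{proposition}\label{prop:seed}
A uniformly random seed is good with probability at least $2/3$.
\end{proposition}

The proof has two parts. We first show that the collision sets that defeat
$\Ev$ at a vertex overlap heavily with those that defeat $\Od$. We then show
that, as a consequence, one of the two kinds is rare.

Fix $k$ and $v\in L_k$. For $S\subseteq C$ let $Y_S=L_k\cap F\cap V_S$, and
define
\begin{align*}
\mathcal A_v&=\{S\subseteq C\mid v\notin\LPre_\Ev(X_k\setminus Y_S)\},\\
\mathcal B_v&=\{S\subseteq C\mid
v\notin\LPre_\Od((V\setminus X_{k-1})\setminus Y_S)\}.
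\end{align*}

\begin{lemma}\label{lem:cross}
If $S\in\mathcal A_v$ and $S'\in\mathcal B_v$, then $|S\cap S'|>t$.
\end{lemma}
\begin{proof}
Let $T=S\cap S'$ and suppose that $|T|\le t$. Put $X=X_k\setminus Y_S$ and
\[
X'=V\setminus(X\cup Y_T)=(V\setminus X_k)\cup(Y_S\setminus Y_T).
\]
The vertices of $Y_S\setminus Y_T$ lie in $L_k$ and have priorities outside
$S'$. Thus $X'\subseteq(V\setminus X_{k-1})\setminus Y_{S'}$.

By Lemma~\ref{lem:win}(2), $v$ lies in $\Win_\Ev(X,Y_T)$ or in
$\Win_\Od(X',Y_T)$. Since $Y_T\subseteq F\cap V_T$ and $|T|\le t$, it lies in
$\LPre_\Ev(X)$ or in $\LPre_\Od(X')$. The first case contradicts
$S\in\mathcal A_v$, and the second contradicts $S'\in\mathcal B_v$.
\end{proof}

Families with this property are called cross-intersecting, and bounds on
their measures are well studied; see~\cite{FLST14}. We include a short proof
of the bound we need. It uses induction on the coordinates, in the manner of
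Talagrand~\cite{Talagrand95}.

\begin{lemma}\label{lem:measure}
Let $\mathcal A,\mathcal B$ be families of subsets of $C$ such that
$|S\cap S'|>t$ for all $S\in\mathcal A$ and $S'\in\mathcal B$. Then
$\min\{\mu(\mathcal A),\mu(\mathcal B)\}\le3^{-(t+1)}$.
\end{lemma}
\begin{proof}
We claim that if nonnegative functions $\varphi,\psi$ on the subsets of $C$
satisfy $\varphi(S)\psi(S')\le9^{|S\cap S'|}$ for all $S,S'$, then
$\mathbb E_\mu[\varphi]\,\mathbb E_\mu[\psi]\le1$.

First let $|C|=1$. Write $\varphi_0,\psi_0$ for the values at $\emptyset$ and
$\varphi_1,\psi_1$ for the values at $C$. Put $x=\varphi_0\psi_0\le1$ and
$y=\varphi_1\psi_1\le9$. Both $\varphi_0\psi_1$ and $\varphi_1\psi_0$ are at
most $1$, and their product is $xy$. From $(1-x)(9-y)\ge0$ we get
$9x+y\le9+xy\le10$. Therefore
\[
16\,\mathbb E_\mu[\varphi]\,\mathbb E_\mu[\psi]
=9x+3\varphi_0\psi_1+3\varphi_1\psi_0+y\le16.
\]
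For larger $C$, choose $c\in C$. For $S\subseteq C\setminus\{c\}$ put
$\bar\varphi(S)=\frac34\varphi(S)+\frac14\varphi(S\cup\{c\})$, and define
$\bar\psi$ in the same way. Fix $S,S'\subseteq C\setminus\{c\}$. The
one-coordinate case, applied after dividing $\varphi$ by $9^{|S\cap S'|}$,
gives $\bar\varphi(S)\bar\psi(S')\le9^{|S\cap S'|}$. The claim follows by
induction.

Apply the claim with $\varphi=9^{t+1}\mathbf 1_{\mathcal A}$ and
$\psi=\mathbf 1_{\mathcal B}$. This gives
$\mu(\mathcal A)\mu(\mathcal B)\le9^{-(t+1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
By \eqref{eq:cand} and \eqref{eq:B}, a vertex $v\in L_k$ violates
\eqref{eq:good} only if two events both occur: $S_{kj}\in\mathcal A_v$ for
some $j>k$, and $S_{ki}\in\mathcal B_v$ for some $i<k$. The two families do
not depend on the seed. By Lemmas~\ref{lem:cross} and~\ref{lem:measure}, one
of them has measure at most $3^{-(t+1)}$. Every collision set has distribution
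$\mu$, so the corresponding event has probability at most $m3^{-(t+1)}$.
Summing over $v$, the seed fails to be good with probability at most
$2nd\cdot3^{-(t+1)}\le1/3$.
\end{proof}

\subsubsection{Symbolic Resources}

Suppose that $F$ and $g$ are given and that a subroutine returns any requested
$X_k$. For a given seed, we build the two symbol sets one layer and one
priority at a time. We then compute \eqref{eq:B} and test \eqref{eq:good} by
looping over pairs of layers. This takes $O(d^2)$ calls to the subroutine and
to $\LPre$, and $O(d^3)$ further operations. Algorithm~\ref{alg:decode} makes
$O(d^2)$ calls to $\LPre$ and $O(d^3)$ further operations. All of these
procedures use $O(1)$ sets. With Propositions~\ref{prop:decode}
and~\ref{prop:seed} we obtain the following.

\begin{theorem}\label{thm:store}
A stable chain with a known map $g$ can be stored in four sets and $O(d)$
bits, so that each $X_k$ can be recovered exactly with $n^{O(\log n)}$
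symbolic operations and $O(1)$ sets. At least two thirds of all seeds are good
and give such an encoding. For any seed, the encoding can be built, and the
seed tested, with $O(d^2)$ requests for sets of the chain, $n^{O(\log n)}$
further symbolic operations, and $O(1)$ sets.
\end{theorem}

\section{A Recursive Algorithm with Stable Sets}\label{sec:rec}

In this section we adapt Parys's algorithm~\cite{Parys19} so that it keeps
only stable sets on its stack. For now we ignore the space that the stack
takes.

\smallskip\noindent\emph{Key Idea.}
We replace attractors by closures. Let $\Cl^F_z(X)$ be the least superset of
$X$ that is $z$-closed with respect to $F$. It is obtained by applying
$\LPre^F_z$ at most $n$ times.

\begin{lemma}\label{lem:closure}
If $V\setminus X$ is $\z$-closed with respect to $F$, then $\Cl^F_z(X)$ is
$z$-stable with respect to $F$.
\end{lemma}
\begin{proof}
It suffices to show that the complement of $X'=\LPre^F_z(X)$ is again
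$\z$-closed. For $|T|,|T'|\le t$, let $A=\Win_z(X,F\cap V_T)$ and
$A'=\Win_\z(V\setminus X',F\cap V_{T'})$. Then $A\subseteq X'$ and
$A'\subseteq\LPre^F_\z(V\setminus X)=V\setminus X$. By
Lemma~\ref{lem:win}(3), $A$ and $A'$ are disjoint. Taking unions over $T$ and
$T'$ shows that $\LPre^F_\z(V\setminus X')$ avoids $X'$.
\end{proof}

\smallskip\noindent\emph{Algorithm Description.}
In a call $\Solve(c,F,P,Q,a,b)$ of Algorithm~\ref{alg:solve}, let $z$ be the
player to whom $c$ belongs. The set $P$ is provisionally won by $z$, the set
$Q$ is provisionally won by $\z$, and $U=V\setminus(P\cup Q)$ is undecided.
The call enlarges $Q$ and returns it. The numbers $a$ and $b$ bound the sizes
of the dominions of $z$ and $\z$ that the call must classify correctly. Each
$\Step$ provisionally gives the undecided vertices of priority $c$ to $z$, and
these vertices are not free during the recursive call. The initial call is
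\begin{equation}\label{eq:top}
\Solve\bigl(d-1,\ V,\ \Cl^V_z(\emptyset),\ \Cl^V_\z(\emptyset),\ n,\ n\bigr),
\end{equation}
where $d-1$ belongs to $z$.

\begin{algorithm}[t]
\caption{$\Solve(c,F,P,Q,a,b)$, where $c$ belongs to player $z$}
\label{alg:solve}
\SetKwProg{Sub}{subroutine}{:}{}
\lIf{$P\cup Q=V$ \textnormal{or} $b=0$}{\Return{$Q$}}
run $\Step(\lfloor b/2\rfloor)$ repeatedly, until a run leaves $Q$ unchanged\;
run $\Step(b)$ once\;
run $\Step(\lfloor b/2\rfloor)$ repeatedly, until a run leaves $Q$ unchanged\;
\Return{$Q$}\;
\BlankLine
\Sub{$\Step(b')$}{
  $H\gets V_c\setminus(P\cup Q)$\;
  $F'\gets F\setminus H$\;
  $P'\gets\Cl^{F'}_z(P\cup H)$\;
  $P''\gets\Solve(c-1,F',Q,P',b',a)$\;
  $Q\gets\Cl^F_\z(V\setminus P'')$\;
}
\end{algorithm}

\subsection{Correctness}

\begin{proposition}[Correctness]\label{prop:solve}
The call \eqref{eq:top} returns $W_\z$.
\end{proposition}

We first show that the algorithm maintains an invariant. We then show that
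closures treat dominions in the way that Parys's argument requires.

\begin{invariant}\label{inv}
At the start of a call and after each of its steps:
\begin{enumerate}
\item $P$ is $z$-stable and $Q$ is $\z$-stable with respect to $F$, and
$P\cap Q=\emptyset$;
\item $U=V\setminus(P\cup Q)$ is contained in $F$ and has no priority above
$c$.
\end{enumerate}
\end{invariant}

\begin{lemma}\label{lem:inv}
Suppose that Invariant~\ref{inv} holds at the start of a call. Then it holds
after every step and at the start of every recursive call. No step removes a
vertex from $Q$, and the call terminates.
\end{lemma}
\begin{proof}
We use induction on $c$. If $c=-1$, then $U=\emptyset$ and the call returns at
once. Otherwise consider one step.

Applying $\LPre^{F'}_\z$ to $V\setminus(P\cup H)$ adds no vertex of $P$,
because $V\setminus P$ is $\z$-closed. It adds no vertex of $H$, because
$H\cap F'=\emptyset$. By Lemma~\ref{lem:closure}, $P'$ is therefore $z$-stable
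with respect to $F'$. The set $V\setminus Q$ is $z$-closed and contains
$P\cup H$, so it contains $P'$. Finally, $U\setminus P'$ is contained in $F'$
and has no priority above $c-1$. Thus the invariant holds at the start of the
recursive call.

By induction, $P''$ is $z$-stable with respect to $F'$, and
$P'\subseteq P''\subseteq V\setminus Q$. Since $H\subseteq P''$,
Lemma~\ref{lem:win}(1) gives $\LPre^F_z(P'')=\LPre^{F'}_z(P'')=P''$. By
Lemma~\ref{lem:closure}, the new value $\Cl^F_\z(V\setminus P'')$ of $Q$ is
$\z$-stable with respect to $F$. It contains the old value. It avoids $P$,
because $V\setminus P$ is $\z$-closed and contains $V\setminus P''$. So the
invariant holds after the step. As $Q$ only grows, each loop has at most $n+1$
steps.
\end{proof}

Call $D$ a \emph{$z$-dominion over $P$} if $D\cap P=\emptyset$ and
$\Win_z(P,D)=P\cup D$. The empty set is allowed.

\begin{lemma}\label{lem:dom}
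Let $D$ be a $z$-dominion over $P$.
\begin{enumerate}
\item If $P\subseteq P'$, then $D\setminus P'$ is a $z$-dominion over $P'$.
\item If $X$ avoids $D$ and $\Cl^F_\z(X)$ avoids $P$, then $\Cl^F_\z(X)$
avoids $D$.
\item Suppose that $\emptyset\ne D\subseteq F$, that $P$ is $z$-closed with
respect to $F$, and that $D$ has no priority above $c$, where $c$ belongs to
$\z$. Then $D$ contains a nonempty $z$-dominion over $P$ without priority $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:win}(1).

For (2), apply Lemma~\ref{lem:win}(3) to $\Win_z(P,D)=P\cup D$ and
$\Win_\z(X,F\cap V_T)$, where $|T|\le t$. The first set avoids $X$ and the
second avoids $P$, so they are disjoint. Hence $\LPre^F_\z(X)$ avoids $D$, and
we can iterate.

For (3), fix a memoryless winning strategy of $z$ for $\Win_z(P,D)$, and keep
only the edges consistent with it. These lead from $D$ into $P\cup D$. Let
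$D'$ be a bottom strongly connected component of the graph that they induce on
$D$. Then $D'$ is a $z$-dominion over $P$. It is not a single vertex $v$
without a loop, since then $v\in\Win_z(P,F\cap V_{\alpha(v)})=P$, as $t\ge1$.
So every vertex of $D'$ lies on a cycle consistent with the strategy. Player
$z$ wins each such cycle, and hence $D'$ does not contain priority $c$.
\end{proof}

\begin{lemma}\label{lem:sep}
Suppose that a call $\Solve(c,F,P,Q,a,b)$ satisfies Invariant~\ref{inv} at the
start and returns $Q^*$. Let $U$ be its initial undecided set.
\begin{enumerate}
\item Every $z$-dominion $D\subseteq U$ over $P$ with $|D|\le a$ avoids $Q^*$.
\item Every $\z$-dominion $D\subseteq U$ over $Q$ with $|D|\le b$ is contained
in $Q^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial if the call returns at once. Otherwise we use
induction on $c$.

For (1), suppose that $D$ avoids $Q$ before a step. By
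Lemma~\ref{lem:dom}(1), $D\setminus P'$ is a $z$-dominion over $P'$. It is
undecided in the recursive call and has size at most $a$. Claim (2) for that
call gives $D\subseteq P''$. The new value $\Cl^F_\z(V\setminus P'')$ of $Q$
avoids $P$, so by Lemma~\ref{lem:dom}(2) it avoids $D$.

For (2), we first prove the following statement about the current sets $Q$
and $U$.
\begin{quote}
$(*)$ If $D'\subseteq U$ is a $\z$-dominion over $Q$ without priority $c$, and
$|D'|\le b'$, then $\Step(b')$ adds $D'$ to $Q$.
\end{quote}
Indeed, $P\cup H$ avoids $D'$, and its closure $P'$ avoids $Q$. By
Lemma~\ref{lem:dom}(2), $P'$ avoids $D'$. Claim (1) for the recursive call
then shows that $P''$ avoids $D'$, which proves $(*)$.

Now let $D$ be as in (2). By Lemma~\ref{lem:dom}(1), $D\setminus Q$ remains a
$\z$-dominion over $Q$ as $Q$ grows. Whenever it is nonempty,
Lemma~\ref{lem:dom}(3) gives a nonempty $\z$-dominion
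$D'\subseteq D\setminus Q$ over $Q$ without priority $c$.

Suppose that $D\setminus Q$ is nonempty after the first loop. The last step of
that loop did not change $Q$, so $(*)$ implies $|D'|>\lfloor b/2\rfloor$. By
$(*)$ again, $\Step(b)$ adds $D'$ to $Q$. In every case, therefore,
$|D\setminus Q|\le\lfloor b/2\rfloor$ at the start of the second loop. By
$(*)$, that loop cannot stop while $D\setminus Q$ is nonempty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
If $X\subseteq W_z$, then $\Win_z(X,Y)\subseteq W_z$ for every $Y$. So the
initial sets satisfy $P\subseteq W_z$ and $Q\subseteq W_\z$, and they are
disjoint. They are stable by Lemma~\ref{lem:closure}, and
Invariant~\ref{inv} holds. Each winning set is a dominion over $\emptyset$ for
its player. By Lemma~\ref{lem:dom}(1), Lemma~\ref{lem:sep} applies to
$W_z\setminus P$ and to $W_\z\setminus Q$. Since also
$Q\subseteq Q^*\subseteq V\setminus P$, we get $Q^*=W_\z$.
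\end{proof}

\subsection{The Number of Calls}

\begin{proposition}\label{prop:calls}
The call \eqref{eq:top} leads to $n^{O(\log n)}$ calls of $\Solve$.
\end{proposition}
\begin{proof}
A call has at most one child with the same two size bounds, and at most
$2(n+1)$ children in which a positive bound is halved. A path from the root
has length at most $d$ and contains at most
$\ell=2(\lfloor\log_2n\rfloor+1)$ halving steps. It is determined by its
length and by the position and the chosen child of each halving step. So there
are at most $(d+1)\,(1+2d(n+1))^\ell=n^{O(\log n)}$ calls.
\end{proof}

\section{Reducing the Number of Sets to a Constant}

It remains to store the stack of Algorithm~\ref{alg:solve} in
Data Structure~\ref{ds}.

\smallskip\noindent\emph{The stack as a chain.}
Suppose that the call at level $c$ is about to make a recursive call. There is
one pending call at each level $j\in\{c,\dots,d-1\}$. Let $F_j$ and $H_j$ be
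its sets $F$ and $H$. Of its sets $P$ and $Q$, let $P^\Ev_j$ be the one
provisionally won by $\Ev$, and let $P^\Od_j$ be the other.

\begin{lemma}\label{lem:stack}
The $m=2(d-c)$ sets
\begin{equation}\label{eq:stack}
P^\Ev_{d-1}\subseteq\dots\subseteq P^\Ev_c\subseteq
V\setminus P^\Od_c\subseteq\dots\subseteq V\setminus P^\Od_{d-1}
\end{equation}
form a stable chain with free set $F_c$. The map $g$ is given by $g(j)=d-j+1$
for even $j>c$, by $g(j)=m-d+j+1$ for odd $j>c$, and by $g(j)=1$ for $j\le c$.
\end{lemma}
\begin{proof}
A recursive call starts with supersets of the two sets of its caller, and it
only enlarges them. The sets $P^\Ev_c$ and $P^\Od_c$ are disjoint. This gives
the inclusions. By Invariant~\ref{inv}, $P^\Ev_j$ and $V\setminus P^\Od_j$ are
$\Ev$-stable with respect to $F_j$, and hence with respect to
$F_c\subseteq F_j$.

We have $V\setminus F_c=\bigcup_{j>c}H_j$ and $H_j\subseteq V_j$. The set
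$H_j$ avoids both $P^\Ev_j$ and $P^\Od_j$. If $j$ is even, then
$H_j\subseteq P^\Ev_{j-1}\setminus P^\Ev_j$. If $j$ is odd, then
$H_j\subseteq P^\Od_{j-1}\setminus P^\Od_j$. In both cases the right-hand side
is the layer with index $g(j)$.
\end{proof}

\smallskip\noindent\emph{Implementation.}
Only the running call holds its sets in variables. In addition we keep one
encoding, which contains the sets $P$ and $Q$ of all suspended calls.
\begin{itemize}
\item \emph{Before a recursive call} from level $c$, we try seeds until one is
good for the chain \eqref{eq:stack}, and we encode the chain with it. The two
sets of level $c$ are held in variables. Every other set of the chain is
obtained, whenever it is requested, by running $\Decode$ on the old encoding.
We then discard the old encoding and all other sets except the arguments of
the recursive call.
\item \emph{After a return} to level $c$, the current encoding was built at
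some level $c'\le c$, at or after the moment when this call was suspended. It
therefore contains the current sets of all levels $j\ge c$. We recover $P$ and
$Q$ with $\Decode$. We recover $F$ as $F_c=F_{c'}\cup V_0\cup\dots\cup V_c$,
where $F_{c'}$ is part of the encoding.
\end{itemize}
By Proposition~\ref{prop:decode} all sets are restored exactly. The
implementation thus makes the same calls and returns the same result as
Algorithm~\ref{alg:solve}, whichever good seeds are used.

\begin{theorem}\label{thm:main}
The winning sets of a parity game with at most $n$ vertices and $d=O(n)$
priorities can be computed, given $n$ and $d$, in $O(1)$ symbolic space by
each of the following set-based symbolic algorithms.
\begin{enumerate}
\item A deterministic algorithm with $n^{O(\log n)}$ symbolic operations. Its
non-symbolic work consists of a search of time $2^{n^{O(1)}}$ that depends
only on $n$ and $d$, and $n^{O(\log n)}$ further steps.
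\item A randomized algorithm that never errs, takes $n^{O(\log n)}$ symbolic
and non-symbolic steps in expectation, and uses $O(d+\log n)$ bits of
non-symbolic memory.
\end{enumerate}
\end{theorem}
\begin{proof}
At any time we hold at most two encodings and the variables of one call of
$\Solve$. We also hold the working sets of at most one instance each of the
encoder, $\Decode$, $\Cl$, $\LPre$ and the iteration of Lemma~\ref{lem:fix}.
These are $O(1)$ sets in total.

By Proposition~\ref{prop:calls} there are $n^{O(\log n)}$ steps. Each step
computes two closures, builds one encoding, and restores one call. By
Theorem~\ref{thm:store}, this takes $n^{O(\log n)}$ symbolic operations for
each seed that is tried. The non-symbolic work per symbolic operation is
polynomial. Correctness follows from Proposition~\ref{prop:solve}. It remains
to choose the seeds.

For (2), we draw independent uniform seeds. By Proposition~\ref{prop:seed},
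each encoding needs at most $3/2$ trials in expectation. The non-symbolic
memory holds $n$, two seeds, the set $T$ as a bit vector, $O(1)$ counters, and
$O(1)$ bits for each pending call of $\Fix$ or $\Solve$. For $\Solve$, these
bits record which line issued the current step. They determine $a$ and $b$,
since each of these equals $\lfloor n/2^e\rfloor$, where $e$ is the number of
times that it has been halved. The total is $O(d+\log n)$ bits.

For (1), there are $2^{O(n^2)}$ pairs consisting of a game with $d$ priorities
on a vertex set contained in $\{1,\dots,n\}$ and a stable chain in that game.
For a fixed pair, a list of $N$ independent seeds contains no good seed with
probability at most $3^{-N}$. By the union bound, some list of $N=O(n^2)$
seeds contains a good seed for every pair. The algorithm finds such a list by
exhaustive search in time $2^{O(n^3)}$, without accessing its input game. For
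each encoding it then tries the seeds of this list.
\end{proof}

\smallskip\noindent\emph{Explicit games.}
If the game is given explicitly, we can represent each set by a bit vector.
Each symbolic operation then takes polynomial time and $O(\log n)$ additional
bits. Theorem~\ref{thm:main}(2) gives the following.

\begin{corollary}\label{cor:bits}
A parity game with $n$ vertices and priorities bounded by $O(n)$, given as
read-only input, can be solved by a zero-error randomized algorithm in
expected time $n^{O(\log n)}$ with $O(n)$ bits of working memory.
\end{corollary}

\smallskip\noindent\emph{Winning strategies.}
The model cannot name single vertices, so we output a strategy of $z$ as a
stream of pairs of sets $(X,Y)$. The sets $X$ partition $W_z\cap V_z$, and
every vertex of $X$ has a successor in $Y$. Every choice of such successors
must be a memoryless strategy that wins from $W_z$.

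\begin{corollary}\label{cor:strategy}
Under the assumptions of Theorem~\ref{thm:main}, winning strategies of both
players can be output in this form with $n^{O(\log n)}$ symbolic operations
and $O(1)$ symbolic space.
\end{corollary}
\begin{proof}
We use the classical construction of memoryless strategies~\cite{Zielonka98}.
It starts with $U=W_z$ and processes nonempty subgames $U$ in which $z$ wins
everywhere. Let $c$ be the highest priority in $U$, and take all attractors
within $U$.
\begin{itemize}
\item If $c$ belongs to $z$, let $A$ be the $z$-attractor of $U\cap V_c$.
Player $z$ moves from $U\cap V_c$ to any vertex of $U$, and follows the
attractor on the rest of $A$. We recurse on $U\setminus A$.
\item Otherwise, remove the $\z$-attractor of $U\cap V_c$ from $U$. The
winning set $D$ of $z$ in the remaining subgame is nonempty. Let $A$ be its
$z$-attractor. Player $z$ follows the attractor on $A\setminus D$. We recurse
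on $D$ and on $U\setminus A$.
\end{itemize}
An attractor with stages $A_0\subseteq A_1\subseteq\dots$ contributes the
pairs $(V_z\cap(A_{i+1}\setminus A_i),A_i)$, which we output as they are
computed.

The children of a subgame are disjoint proper subsets of it. So the recursion
tree has fewer than $2n$ nodes and depth at most $n$. We keep only the path to
the current node, in non-symbolic memory, and recompute its set from the root.
This takes $O(n^2)$ applications of Theorem~\ref{thm:main} to subgames. A
subgame $U$ is simulated by intersecting the input sets and the results of
$\Pre$ with $U$, which needs $O(1)$ further sets.
\end{proof}

\section{Conclusion}

Parity games can be solved with quasi-polynomially many symbolic operations
and a number of sets that depends neither on the size of the game nor on the
number of priorities. We do not know whether constant symbolic space also
allows $n^{O(\log d)}$, or even polynomially many, operations. A faster
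recursion would not suffice for this, because our decoder itself solves games
with $\Theta(\log n)$ priorities by fixpoint iteration. Games with
logarithmically many priorities are therefore the next case to understand,
both for faster algorithms and for the lower bounds asked for
in~\cite{CDHS18}.

\begin{thebibliography}{99}\small

\bibitem{BCJLM97} A.~Browne, E.~M. Clarke, S.~Jha, D.~E. Long, W.~Marrero.
An improved algorithm for the evaluation of fixpoint expressions.
\emph{Theoretical Computer Science} 178, 1997.

\bibitem{BFL14} F.~Bruse, M.~Falk, M.~Lange.
The fixpoint-iteration algorithm for parity games. \emph{GandALF}, 2014.

\bibitem{CJKLS17} C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, F.~Stephan.
Deciding parity games in quasipolynomial time. \emph{STOC}, 2017.

\bibitem{CDHL17} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger, V.~Loitzenbauer.
Improved set-based symbolic algorithms for parity games. \emph{CSL}, 2017.
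arXiv:1706.04889.

\bibitem{CDHL18} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger, V.~Loitzenbauer.
Lower bounds for symbolic computation on graphs: Strongly connected
components, liveness, safety, and diameter. \emph{SODA}, 2018.
arXiv:1711.09148.

\bibitem{CDHS18} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger, A.~Svozil.
Quasipolynomial set-based symbolic algorithms for parity games.
\emph{LPAR}, 2018. arXiv:1909.04983.

\bibitem{Comin26} C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{vD18} T.~van Dijk.
Attracting tangles to solve parity games. \emph{CAV}, 2018.

\bibitem{vDR19} T.~van Dijk, B.~Rubbens.
Simple fixpoint iteration to solve parity games. \emph{GandALF}, 2019.
arXiv:1909.07659.

\bibitem{EJ91} E.~A. Emerson, C.~S. Jutla.
Tree automata, mu-calculus and determinacy. \emph{FOCS}, 1991.

\bibitem{EL86} E.~A. Emerson, C.-L. Lei.
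Efficient model checking in fragments of the propositional mu-calculus.
\emph{LICS}, 1986.

\bibitem{FJSSW17} J.~Fearnley, S.~Jain, S.~Schewe, F.~Stephan, D.~Wojtczak.
An ordered approach to solving parity games in quasi polynomial time and quasi
linear space. \emph{SPIN}, 2017. arXiv:1703.01296.

\bibitem{FLST14} P.~Frankl, S.~J. Lee, M.~Siggers, N.~Tokushige.
An Erd\H{o}s--Ko--Rado theorem for cross $t$-intersecting families.
\emph{Journal of Combinatorial Theory, Series A} 128, 2014. arXiv:1303.0657.

\bibitem{JC26} S.~Jha, P.~Chalasani.
Polynomially many queries suffice for black-box nested fixpoint evaluation.
arXiv:2612.42286, 2026.

\bibitem{JL17} M.~Jurdzi\'nski, R.~Lazi\'c.
Succinct progress measures for solving parity games. \emph{LICS}, 2017.
arXiv:1702.05051.

\bibitem{JMT20} M.~Jurdzi\'nski, R.~Morvan, K.~S. Thejaswini.
Universal algorithms for parity games and nested fixpoints.
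arXiv:2001.04333 (first version by Jurdzi\'nski and Morvan, 2020).

\bibitem{JPZ08} M.~Jurdzi\'nski, M.~Paterson, U.~Zwick.
A deterministic subexponential algorithm for solving parity games.
\emph{SIAM Journal on Computing} 38, 2008.

\bibitem{LPSW22} K.~Lehtinen, P.~Parys, S.~Schewe, D.~Wojtczak.
A recursive approach to solving parity games in quasipolynomial time.
\emph{Logical Methods in Computer Science} 18, 2022. arXiv:2104.09717.

\bibitem{Parys19} P.~Parys.
Parity games: Zielonka's algorithm in quasi-polynomial time.
\emph{MFCS}, 2019. arXiv:1904.12446.

\bibitem{Schewe07} S.~Schewe.
Solving parity games in big steps. \emph{FSTTCS}, 2007.

\bibitem{Talagrand95} M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publications Math\'ematiques de l'IH\'ES} 81, 1995.

\bibitem{Zielonka98} W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on
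infinite trees. \emph{Theoretical Computer Science} 200, 1998.

\end{thebibliography}
\end{document}
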